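# A short algebraic proof that a one-parametric class of symmetric cone merit functions has a Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we give a short proof of a theorem of Pan and Chen [J. Math. Anal. Appl. 355 (2009) 195–215]: on every Euclidean Jordan algebra and for every $\tau\in(0,4)$, the Kanzow–Kleinmichel merit function $\psi_\tau$ is continuously differentiable and its gradient is globally Lipschitz continuous. The proof rests on an exact expression for the first-order Taylor remainder, valid at every point. It uses no smoothing, no derivative of the square root, and no separate expansion at boundary points. It also recovers the gradient formula and gives the Lipschitz constant $24+16\tau^{-1/2}$, which is independent of the algebra and has the best possible order as $\tau\to0$.

## 1. Introduction

Let $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a finite-dimensional Euclidean Jordan algebra with cone of squares $\mathcal K$. For mappings $G,F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta\in\mathbb V$ with

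$$G(\zeta)\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle G(\zeta),F(\zeta)\rangle=0. \tag{1}$$

Its special cases include the nonlinear, second-order cone and semidefinite complementarity problems. The merit function approach replaces (1) by an unconstrained minimization problem, and the usual analysis of descent methods then calls for a Lipschitz continuous gradient.

For a fixed $\tau\in(0,4)$ and $x,y\in\mathbb V$, put

$$Q(x,y):=x^2+y^2+(\tau-2)\,x\circ y,\qquad z(x,y):=Q(x,y)^{1/2}, \tag{2}$$

$$\phi_\tau(x,y):=z(x,y)-x-y,\qquad \psi_\tau(x,y):=\tfrac12\|\phi_\tau(x,y)\|^2. \tag{3}$$

These functions were introduced for the nonnegative orthant by Kanzow and Kleinmichel [8], and $\tau=2$ gives the Fischer–Burmeister (FB) function. The solutions of (1) are the zeros of $\psi_\tau(G(\zeta),F(\zeta))$.

The regularity of these functions was established in several stages. For the FB merit function on symmetric matrices, Tseng [13] proved differentiability, and Sim, Sun and Ralph [12] proved that the gradient is Lipschitz continuous. The second-order cone was treated in [4,5] for $\tau=2$ and in [3] for general $\tau$. On Euclidean Jordan algebras, Liu, Zhang and Wang [10] proved the differentiability of $\psi_2$, and Kong, Tunçel and Xiu [9] proved the Lipschitz continuity of $\phi_2$ and $\nabla\psi_2$. The main theorem of Pan and Chen [11, Propositions 3.1 and 4.3] covers the whole class. It states that $\psi_\tau$ is differentiable everywhere, gives a formula for the gradient, and provides a Lipschitz constant $C(1+\tau^{-1})$ with $C$ independent of $\tau$.

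The difficulty is that the square root is not differentiable on the boundary of $\mathcal K$. In [11], differentiability is proved in three cases, one of which relies on a boundary expansion from [10]. The gradient is then smoothed and differentiated again, the resulting operators are bounded, and the smoothing is removed by a limit argument.

We replace these steps by one identity. If $w$ is an increment of $z$, the corresponding increment of $Q$ is $2z\circ w+w^2$. This relation is used in [11] to approximate $w$. However, the increment of $\psi_\tau$ requires only the number $\langle\phi_\tau,w\rangle$, and the relation gives this number exactly once we write $\phi_\tau=z\circ m$. It then remains to bound $m$ and $w$, and both bounds come from one elementary lemma on division by an element of $\mathcal K$.

In Section 3, we obtain in this way the gradient formula together with a uniform quadratic bound on the remainder. In Section 4, we deduce that $\nabla\psi_\tau$ is Lipschitz continuous with constant $24+16\tau^{-1/2}\le 32(1+\tau^{-1})$. The only results used without proof are the textbook facts recalled in Section 2. The error bound and level set results of [11], which concern a regularized function and do not depend on this theorem, are not revisited.

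Throughout, $x\preceq y$ means $y-x\in\mathcal K$, the identity operator is $\mathcal I$, and $\|(x,y)\|^2:=\|x\|^2+\|y\|^2$. The algebra need not be simple. Any associative inner product is allowed, in particular the trace inner product used in [11].

## 2. Preliminaries

This section collects the facts we need from Faraut and Korányi [6, Chapters III and IV], followed by two known lemmas whose proofs are included for completeness.

The Jordan product is bilinear and commutative, has a unit $e$, and satisfies $\langle x\circ y,v\rangle=\langle y,x\circ v\rangle$. Thus the operator $\mathcal L(x):v\mapsto x\circ v$ is symmetric. A *Jordan frame* is a family of primitive idempotents $c_1,\dots,c_r$ with $c_i\circ c_j=0$ for $i\ne j$ and $\sum_i c_i=e$.

**Theorem 2.1.** (See [6, Theorems III.1.2 and IV.2.1].) *Each $x\in\mathbb V$ can be written as $x=\sum_i\lambda_ic_i$ with a Jordan frame $\{c_i\}$ and real numbers $\lambda_i$, the eigenvalues of $x$. Each Jordan frame determines an orthogonal decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$ such that, for all real $t_1,\dots,t_r$, the operator $\mathcal L(\sum_l t_lc_l)$ acts on $\mathbb V_{ij}$ as multiplication by $(t_i+t_j)/2$.*

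In particular, for each eigenvalue $\mu$ of $x$ there is an idempotent $c\neq0$ with $x\circ c=\mu c$ and $\langle x,c\rangle=\mu\|c\|^2$.

The set $\mathcal K$ is a self-dual convex cone, so $\langle x,y\rangle\ge0$ for $x,y\in\mathcal K$. It consists of the elements with nonnegative eigenvalues, and each of them has a unique square root in $\mathcal K$. By Theorem 2.1, $\mathcal L(s)$ is positive semidefinite for $s\in\mathcal K$. Since $\langle s,c\rangle=\langle\mathcal L(s)c,c\rangle$ for an idempotent $c$, it follows that

$$s\in\mathcal K,\quad c^2=c,\quad \langle s,c\rangle=0\quad\Longrightarrow\quad s\circ c=0. \tag{4}$$

For $s=\sum_i\lambda_ic_i\in\mathcal K$, let $c_0$ be the sum of those $c_i$ with $\lambda_i=0$. This idempotent depends only on $s$. Define

$$\mathbb V_s:=\{v\in\mathbb V: c_0\circ v=0\}=\bigoplus_{i\le j,\ \lambda_i>0,\ \lambda_j>0}\mathbb V_{ij}. \tag{5}$$

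By Theorem 2.1, $\mathcal L(s)$ maps $\mathbb V_s$ bijectively onto itself. As in [11], $\mathcal L^{-1}(s)$ denotes its inverse on this subspace. It is the ordinary inverse when $s\in\operatorname{int}(\mathcal K)$, while $\mathbb V_s=\{0\}$ when $s=0$.

**Lemma 2.1.** *For all $x,k\in\mathbb V$ and $s\in\mathcal K$,*

$$\|x\circ k\|^2\le\langle x^2,k^2\rangle\qquad\text{and}\qquad\langle s^2,k^2\rangle\le2\|s\circ k\|^2.$$

**Proof.** Write $x=\sum_i\lambda_ic_i$ and $k=\sum_{i\le j}k_{ij}$ with $k_{ij}\in\mathbb V_{ij}$. Theorem 2.1 gives

$$\|x\circ k\|^2=\sum_{i\le j}\frac{(\lambda_i+\lambda_j)^2}{4}\|k_{ij}\|^2,\qquad \langle x^2,k^2\rangle=\langle\mathcal L(x^2)k,k\rangle=\sum_{i\le j}\frac{\lambda_i^2+\lambda_j^2}{2}\|k_{ij}\|^2.$$

The first inequality follows from $(\lambda_i+\lambda_j)^2\le2(\lambda_i^2+\lambda_j^2)$. For the second, take $x=s$ and use $\lambda_i^2+\lambda_j^2\le(\lambda_i+\lambda_j)^2$, which holds for nonnegative eigenvalues. □

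**Lemma 2.2.** *If $s\in\mathcal K$, $a\in\mathbb V$ and $a^2\preceq s^2$, then $-s\preceq a\preceq s$.*

**Proof.** Suppose that $(s-a)\circ c=\mu c$ with $\mu<0$ and an idempotent $c\ne0$. Then

$$0\le\langle s^2-a^2,c\rangle=\langle s+a,(s-a)\circ c\rangle=\mu\langle s+a,c\rangle=2\mu\langle s,c\rangle-\mu^2\|c\|^2<0,$$

which is impossible. Hence $a\preceq s$, and the same argument applies to $-a$. □

The first inequality of Lemma 2.1 is [11, Proposition 2.1], and the second is implicit in the proof of [11, Lemma 4.1]. Lemma 2.2 expresses the monotonicity of the square root; see [7, Proposition 8].

## 3. Differentiability of the function $\psi_\tau$

In this section, we compute the first-order expansion of $\psi_\tau$ and bound its remainder. Expanding the squares shows that

$$Q(x,y)=\Big[\tfrac{\sqrt\tau}{2}(x+y)\Big]^2+\Big[\tfrac{\sqrt{4-\tau}}{2}(x-y)\Big]^2\in\mathcal K, \tag{6}$$

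so the functions in (2) and (3) are well defined.

We begin with the division lemma. For $s\in\operatorname{int}(\mathcal K)$, it is the classical fact that the inverse of the Lyapunov operator $\mathcal L(s)$ preserves order. We need it for every $s\in\mathcal K$.

**Lemma 3.1.** *Let $s\in\mathcal K$, $\rho>0$ and $-\rho s\preceq w\preceq\rho s$. Then $w\in\mathbb V_s$, and all eigenvalues of $k:=\mathcal L^{-1}(s)w$ lie in $[-\rho,\rho]$.*

**Proof.** Let $c_0$ be as in (5). From $0\preceq\rho s+w\preceq2\rho s$ and $\langle s,c_0\rangle=0$ we get $\langle\rho s+w,c_0\rangle=0$. By (4), $w\circ c_0=(\rho s+w)\circ c_0=0$, so $w\in\mathbb V_s$.

Now let $k\circ c=\mu c$ with an idempotent $c\ne0$. Then

$$|\mu|\,\langle s,c\rangle=|\langle s,k\circ c\rangle|=|\langle w,c\rangle|\le\rho\,\langle s,c\rangle.$$

If $\langle s,c\rangle>0$, this gives $|\mu|\le\rho$. Otherwise $c$ lies in the kernel of the symmetric operator $\mathcal L(s)$ by (4), while $k\in\mathbb V_s$ lies in its range. Then $\mu\|c\|^2=\langle k,c\rangle=0$. □

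Our first use of Lemma 3.1 is to bound the increments of the square root of a sum of two squares. This mapping is known to be Lipschitz continuous [9], and for Hermitian matrices the inequality of Araki and Yamagami [1] gives the better constant $\sqrt2$. The proof below avoids differentiation by dividing the difference of the two roots by their sum.

**Lemma 3.2.** *For all $a,b,a',b'\in\mathbb V$,*

$$\big\|(a'^2+b'^2)^{1/2}-(a^2+b^2)^{1/2}\big\|^2\le3\big(\|a'-a\|^2+\|b'-b\|^2\big).$$

**Proof.** Write $z:=(a^2+b^2)^{1/2}$ and $z':=(a'^2+b'^2)^{1/2}$, and form the sums and differences

$$(s,p,q):=(z'+z,\ a'+a,\ b'+b),\qquad (w,u,v):=(z'-z,\ a'-a,\ b'-b).$$

Subtracting and adding the equations $z'^2=a'^2+b'^2$ and $z^2=a^2+b^2$ gives

$$s\circ w=p\circ u+q\circ v,\qquad s^2+w^2=p^2+q^2+u^2+v^2. \tag{7}$$

Since $-s\preceq w\preceq s$, Lemma 3.1 provides $k$ with $s\circ k=w$ and $k^2\preceq e$. By Lemma 2.1 and the second identity in (7),

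$$\|p\circ k\|^2+\|q\circ k\|^2\le\langle p^2+q^2,k^2\rangle\le\langle s^2+w^2,k^2\rangle\le2\|s\circ k\|^2+\langle w^2,e\rangle=3\|w\|^2.$$

The first identity in (7) and the Cauchy–Schwarz inequality now give

$$\|w\|^2=\langle k,s\circ w\rangle=\langle p\circ k,u\rangle+\langle q\circ k,v\rangle\le\sqrt3\,\|w\|\,\|(u,v)\|,$$

and the assertion follows. □

A second use of Lemma 3.1 gives the expansion of $\psi_\tau$.

**Proposition 3.1.** *Let $\tau\in(0,4)$. At every $(x,y)\in\mathbb V\times\mathbb V$, we have $\phi_\tau(x,y)\in\mathbb V_{z(x,y)}$, and $\psi_\tau$ is differentiable with*

$$\begin{aligned}
\nabla_x\psi_\tau(x,y)&=\Big[\mathcal L\big(x+\tfrac{\tau-2}{2}y\big)\mathcal L^{-1}\big(z(x,y)\big)-\mathcal I\Big]\phi_\tau(x,y),\\
\nabla_y\psi_\tau(x,y)&=\Big[\mathcal L\big(y+\tfrac{\tau-2}{2}x\big)\mathcal L^{-1}\big(z(x,y)\big)-\mathcal I\Big]\phi_\tau(x,y).
\end{aligned} \tag{8}$$

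*In particular, $\nabla\psi_\tau(0,0)=0$. Moreover, for all $u,v\in\mathbb V$,*

$$\big|\psi_\tau(x+u,y+v)-\psi_\tau(x,y)-\langle\nabla\psi_\tau(x,y),(u,v)\rangle\big|\le\big(12+8\tau^{-1/2}\big)\|(u,v)\|^2. \tag{9}$$

**Proof.** Write $z:=z(x,y)$, $\phi:=\phi_\tau(x,y)$ and $\rho:=1+2\tau^{-1/2}$. By (6) and Lemma 2.2, $\pm(x+y)\preceq2\tau^{-1/2}z$, and hence $-\rho z\preceq\phi\preceq\rho z$. Lemma 3.1 shows that $\phi\in\mathbb V_z$ and that $m:=\mathcal L^{-1}(z)\phi$ satisfies

$$z\circ m=\phi,\qquad -\rho e\preceq m\preceq\rho e. \tag{10}$$

Put $\hat x:=x+\frac{\tau-2}2y$, $\hat y:=y+\frac{\tau-2}2x$ and $w:=z(x+u,y+v)-z$. Expanding both sides of $(z+w)^2=Q(x+u,y+v)$ gives

$$z\circ w=\hat x\circ u+\hat y\circ v+\tfrac12\big(Q(u,v)-w^2\big).$$

Since $\phi_\tau(x+u,y+v)=\phi+w-u-v$ and $\langle\phi,w\rangle=\langle m,z\circ w\rangle$, we obtain the exact identity

$$\begin{aligned}
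\psi_\tau(x+u,y+v)-\psi_\tau(x,y)&=\langle m,z\circ w\rangle-\langle\phi,u+v\rangle+\tfrac12\|w-u-v\|^2\\
&=\langle\hat x\circ m-\phi,u\rangle+\langle\hat y\circ m-\phi,v\rangle+R,
\end{aligned} \tag{11}$$

where

$$R:=\tfrac12\|w-u-v\|^2+\tfrac12\big\langle m,\,Q(u,v)-w^2\big\rangle.$$

Let $\delta:=\|(u,v)\|$. Then $\|u+v\|^2\le2\delta^2$, and (6) gives

$$\langle e,Q(u,v)\rangle=\tfrac\tau4\|u+v\|^2+\tfrac{4-\tau}4\|u-v\|^2\le2\delta^2.$$

Lemma 3.2, applied to the two bracketed elements in (6), gives $\|w\|^2\le3\langle e,Q(u,v)\rangle\le6\delta^2$. As $Q(u,v)$ and $w^2$ belong to $\mathcal K$, it follows from (10) that

$$|R|\le\|w\|^2+\|u+v\|^2+\tfrac\rho2\big(\langle e,Q(u,v)\rangle+\|w\|^2\big)\le(8+4\rho)\delta^2=\big(12+8\tau^{-1/2}\big)\delta^2.$$

Thus (11) shows that $\psi_\tau$ is differentiable at $(x,y)$ with gradient $(\hat x\circ m-\phi,\ \hat y\circ m-\phi)$. This is (8), and the bound on $R$ is (9). □

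## 4. Lipschitz continuity of $\nabla\psi_\tau$

The rest of the argument does not involve the Jordan product. In a Euclidean space, a uniform quadratic bound on the Taylor remainder is known to imply a Lipschitz continuous gradient [2,14]. We include the four-point proof of D. Wachsmuth and G. Wachsmuth [14, Lemma 2.1], specialized to the whole space.

**Lemma 4.1.** *Let $f$ be a differentiable real function on a Euclidean space, and put $D(p,q):=f(q)-f(p)-\langle\nabla f(p),q-p\rangle$. If $|D(p,q)|\le M\|q-p\|^2$ for all $p,q$, then $\nabla f$ is Lipschitz continuous with constant $2M$.*

**Proof.** Write two distinct points as $p_\pm=\bar p\pm d$, and let $q_\pm:=\bar p\pm h$ with $\|h\|=\|d\|$. The values of $f$ cancel in the following combination:

$$\begin{aligned}
2\langle\nabla f(p_+)-\nabla f(p_-),h\rangle&=D(p_-,q_+)-D(p_-,q_-)-D(p_+,q_+)+D(p_+,q_-)\\
&\le2M\big(\|h+d\|^2+\|h-d\|^2\big)=8M\|d\|^2.
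\end{aligned}$$

Maximizing over $h$ gives $\|\nabla f(p_+)-\nabla f(p_-)\|\le4M\|d\|=2M\|p_+-p_-\|$. □

We can now complete the proof of the theorem of Pan and Chen.

**Proposition 4.1.** *For every Euclidean Jordan algebra and every $\tau\in(0,4)$, the function $\psi_\tau$ is continuously differentiable, and*

$$\|\nabla\psi_\tau(x,y)-\nabla\psi_\tau(a,b)\|\le\big(24+16\tau^{-1/2}\big)\|(x,y)-(a,b)\|$$

*for all $(x,y),(a,b)\in\mathbb V\times\mathbb V$. In particular, $\nabla_x\psi_\tau$ and $\nabla_y\psi_\tau$ are Lipschitz continuous with constant $32(1+\tau^{-1})$.*

**Proof.** By Proposition 3.1, Lemma 4.1 applies with $M=12+8\tau^{-1/2}$. The last statement follows from $2\tau^{-1/2}\le1+\tau^{-1}$. □

The order $\tau^{-1/2}$ cannot be improved on any nonzero algebra. To see this, use (6) to compute

$$g(t):=\psi_\tau(-e+te,\,-e-te)=\tfrac12\Big(\sqrt{\tau+(4-\tau)t^2}+2\Big)^2\|e\|^2.$$

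If $\Lambda$ is a Lipschitz constant for $\nabla\psi_\tau$, then $2\Lambda\|e\|^2$ is one for $g'$. Therefore

$$\Lambda\ge\frac{g''(0)}{2\|e\|^2}=(4-\tau)\Big(\frac12+\frac1{\sqrt\tau}\Big).$$

## 5. Conclusions and final remarks

We have derived the differentiability of $\psi_\tau$, the formula for its gradient and the global Lipschitz continuity of that gradient from the identity (11). The possible singularity of $\mathcal L(z)$ is handled entirely by Lemma 3.1, which is applied once to bound the increment $w$ and once to bound the quotient $m$. Taking $\tau=2$ in Proposition 4.1, together with Lemma 3.2, also recovers the Lipschitz continuity of $\nabla\psi_2$ and $\phi_2$ proved in [9].

For every nonzero Euclidean Jordan algebra and every $\tau\in(0,4)$, the smallest Lipschitz constant of $\nabla\psi_\tau$ lies between $(4-\tau)(\frac12+\tau^{-1/2})$ and $24+16\tau^{-1/2}$. We have not tried to optimize the numerical factors, and we do not determine its exact value.
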